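# A Star Criterion for Depth Reduction in Explainable Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, which sets of $k$ reference centers can be explained by shallow threshold trees on every data set. The obstruction is a *star*: a list of centers such that, after a relative perturbation of $1/\alpha$, each coordinate distinguishes at most a $1/m$ fraction of them from a common point. If the centers contain a star, then on some data set every tree of depth at most $m/2$ loses a factor $\alpha/4$, however many leaves it has. If they contain none, then for $\ell_1$ $k$-medians every $n$-point data set has a tree with at most $k$ leaves and depth $O(m\log k\log n)$ that loses a factor $\tilde O(\alpha\log k)$. These bounds do not depend on the dimension. With $(1+\delta)k$ leaves, for fixed $\delta>0$, the same criterion governs $k$-means and max-norm $k$-center.

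For $k$-medians we also give an algorithm for arbitrary data sets that competes with a perturbation-stable version of the depth-$h$ optimum. Finally, we show that the price of reducing $k$-medians explanations in $\mathbb R^d$, $d\ge2$, to depth $h$ is $n^{\Theta(d/h)}$, up to a factor $O(d\log d)$. This holds when $n\ge k^4$ and $h$ lies between a constant multiple of $d\log k$ and $k/5$. In particular, logarithmic depth costs only a constant factor for planar $k$-medians with polynomially many points.

## 1 Introduction

A threshold tree explains a clustering through questions about single coordinates, and its depth is the largest number of questions asked of any point. Dasgupta et al. [1] asked how much cost is lost when $k$ given reference centers are replaced by such a tree. When depth is ignored, the answer is well understood. With $k$ leaves, the worst-case loss is $\Theta(\log k)$ for $\ell_1$ $k$-medians and $\tilde\Theta(k)$ for $k$-means [3–6]. It is $O(\sqrt d\,k^{1-1/d})$ for Euclidean $k$-center [2]. With $(1+\delta)k$ leaves, the loss for $k$-means falls to $\tilde O(\delta^{-1}\log^2k)$ [7].

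Much less is known about depth. Laber, Murtinho, and Oliveira [8] gave a heuristic that finds shallow trees in experiments, but the worst-case results have been negative. The $k$ standard basis vectors can be separated only at depth $k-1$ [1, 5]. Deng et al. [9] showed that, even in the plane, limiting the depth can increase the optimal explainable $k$-medians or $k$-means cost by an unbounded factor. For planar $k$-center, their ladder gives a factor approaching 2, which Xiu [10] raised to $\sqrt{17/2}$. These examples leave open when short explanations do exist, and how to find them.

We answer this question, up to logarithmic factors, in the worst case over data sets for each fixed set of centers. Approximate versions of the basis-vector example, which we call stars, force depth. All other obstructions together, including ladders, account for at most a further factor $O(\log k\log n)$ in depth and a polylogarithmic factor in cost. For $k$-medians this holds with the exact budget of $k$ leaves. For $k$-means and max-norm $k$-center it holds with $(1+\delta)k$ leaves. We also quantify the effect of ladders on $k$-medians: an unbounded planar loss at depth a large constant times $\log k$ requires superpolynomially many points.

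The proof has two parts. First, we place a box around a weighted median of the current centers, so that every cut through the box reduces the number of distant pairs on both sides. If the centers project close to the median, they form a star. Otherwise the box offers enough cuts that a suitable one is cheap. Second, we bound the cost of a point that is separated from its center, for any adaptive process whose thresholds have bounded density.

Several tools come from earlier work. Clean cuts appear in [2]. The second part adapts the fallback-center analyses of [3, 4]. For $k$-means, cutting around a median, weighting cuts quadratically, and sharing centers between children are ideas of Makarychev and Shan [7]. Our control of the number of leaves is Indyk's separator argument [11], and the ladder in Section 7 is modeled on those of [9]. The contribution is the star criterion, its use to control depth and cost together, and the dependence on $n$.

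## 2 Model and results

Fix $p\in\{1,2,\infty\}$ and write $\|\cdot\|$ for the $\ell_p$ norm on $\mathbb R^d$. Logarithms are binary, and $k\ge4$. A *data set* $X$ is a list of $n\ge2$ points, with repetitions allowed.

A *threshold tree* $T$ is a finite binary tree with tests $x_i<\theta$ or $x_i\le\theta$. The two forms are interchangeable on finite data. Given a center $z_\ell\in\mathbb R^d$ at each leaf, put

$$\operatorname{cost}(T,z;X):=\Big(\sum_{x\in X}\|x-z_{\ell(x)}\|^p\Big)^{1/p},$$

where $\ell(x)$ is the leaf reached by $x$, and a maximum is taken when $p=\infty$. Thus $p=1$ is $k$-medians, $p=2$ is the square root of the $k$-means objective, and $p=\infty$ is max-norm $k$-center.

Let $C$ be a nonempty set of at most $k$ *reference centers*, and let $c(x)$ be a center nearest to $x$. Define $\operatorname{cost}(X,C)$ by the same formula, with $c(x)$ in place of $z_{\ell(x)}$. Our trees take their leaf centers from $C$. Our lower bounds allow arbitrary leaf centers.

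For $m\ge4$ and $\alpha\ge1$, an **$(m,\alpha)$-star** of radius $R>0$ in $C$ consists of centers $c_1,\dots,c_t\in C$, *tips* $x_1,\dots,x_t\in\mathbb R^d$, and a *hub* $o\in\mathbb R^d$. The centers need not be distinct, and $1\le t\le k^2$. We require, for every $j$ and every coordinate $i$,

$$\|x_j-o\|\ge R,\qquad \|x_j-c_j\|\le R/\alpha,\qquad |\{l:x_{l,i}\ne o_i\}|\le t/m. \tag{1}$$

For $0<\delta\le1$ put $q:=\min\{k,\lceil5\delta^{-1}\log k\log\log k\rceil\}$. For $\delta=0$ put $q:=k$.

**Theorem 1** (Star criterion). *Let $m\ge4$, $\alpha\ge1$, and $0\le\delta\le1$.*

*(i) If $C$ contains an $(m,\alpha)$-star, there is a data set $X$ of at most $k^2$ points on which every tree of depth at most $m/2$ has positive cost at least $(\alpha/4)\operatorname{cost}(X,C)$.*

*(ii) If $C$ contains no $(m,\alpha)$-star, every $n$-point data set $X$ has a tree with the following guarantees. The last column compares the tree's objective value with that of $C$.*

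| Objective | Leaves at most | Depth | Factor |
|---|---|---|---|
| $k$-medians ($p=1$) | $k$ | $O(m\log k\log n)$ | $O(\lambda\log\lambda)$, where $\lambda=\alpha\log k$ |
| $k$-means ($p=2$, cost squared) | $(1+\delta)k$ | $O(m\log k\log n)$ | $O(\lambda\log\lambda)$, where $\lambda=\alpha^2q\log k$ |
| $k$-center ($p=\infty$) | $(1+\delta)k$ | $O(m\log k)$ | $O(\alpha q)$ |

All implied constants in this paper are absolute. The two parts combine into a statement that does not mention stars.

**Corollary 2** (Nearly optimal depth with few leaves). *Let $h\ge2$ and $\kappa\ge1$. Suppose every data set $X$ of at most $k^2$ points has a tree of depth at most $h$, with any number of leaves, and cost at most $\kappa\operatorname{cost}(X,C)$. Then the guarantee of Theorem 1(ii) for the same $p$ holds with $m=2h$ and $\alpha=5\kappa$.*

A star whose centers serve few points should matter little. To make this precise, let $p=1$, and let $Y$ range over finitely supported weighted data sets of total weight $n$. Let $W(X,Y)$ be the minimum $\ell_1$ cost of transporting $X$ to $Y$. Let $\mathrm{OPT}_h(Y)$ be the least cost of a tree of depth at most $h$, with any number of leaves. The *stable depth-$h$ optimum* is

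$$\Psi_{h,\kappa}(X):=\sup_Y\big[\mathrm{OPT}_h(Y)-\kappa W(X,Y)\big].$$

This is the least upper bound on $\mathrm{OPT}_h$ that is $\kappa$-Lipschitz under transport. It is finite for $\kappa\ge1$, because the optimal one-leaf cost is such a bound.

**Theorem 3** (Arbitrary data sets). *Let $p=1$, $h\ge2$, and $\kappa\ge1$. For every $C$ and every $n$-point $X$, there is a tree with at most $k$ leaves, depth $O(h\log k\log n)$, and cost at most*

$$O(\kappa\log k\log n)\operatorname{cost}(X,C)+O(\Psi_{h,\kappa}(X)).$$

Given $X$, $C$, and the parameters, the trees of Theorems 1(ii) and 3 are produced by randomized algorithms with polynomially many expected arithmetic operations. The leaf and depth bounds always hold, and the cost bounds hold in expectation.

For the last result, let $\mathrm{OPT}_{\exp}(X,k)$ be the least $k$-medians cost of a tree with at most $k$ nonempty leaves. As in [9], the *price of depth reduction* is the least cost of such a tree of depth at most $h$, divided by $\mathrm{OPT}_{\exp}(X,k)$. Let $P(d,k,n,h)$ be its supremum over data sets in $\mathbb R^d$ with at most $n$ points and positive optimum.

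**Theorem 4** (Price of depth reduction for $k$-medians). *There is a constant $A\ge1$ such that, for $d\ge2$ and $h\ge Ad\log k$:*

*(i) $P(d,k,n,h)\le A\,d\log d\cdot n^{Ad/h}$;*

*(ii) $P(d,k,n,h)\ge\frac1{16}n^{d/(24h)}$ if also $h\le k/5$ and $n\ge k^4$.*

## 3 Stars and the depth they force

**Lemma 5** (Cost of a star). *On the tips of an $(m,\alpha)$-star, every tree of depth at most $m/2$, with any leaf centers, has cost at least $t^{1/p}R/4$.*

*Proof.* Let $J$ index the tips that agree with $o$ in every coordinate tested on the path of $o$. By (1), $|J|\ge t/2$. These tips reach one leaf, with some center $z$. Let $U$ and $V$ be the matrices with rows $x_j-o$ and $x_j-z$, for $j\in J$.

Each column of $U$ has at most $t/m\le|J|/2$ nonzero entries. Match them to distinct zero entries of that column. If $U_{ji}$ is matched to $U_{j'i}=0$, then $U_{ji}=V_{ji}-V_{j'i}$. The entrywise $\ell_p$ norms therefore satisfy $2\|V\|\ge\|U\|\ge(t/2)^{1/p}R$. $\square$

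*Proof of Theorem 1(i).* Let $X$ be the list of tips. Then $\operatorname{cost}(X,C)\le t^{1/p}R/\alpha$, and Lemma 5 applies. $\square$

Natural conditions exclude stars, even in high dimension.

**Proposition 6** (Centers without stars).

*(i) No subset of $\mathbb R^d$ contains a $(4d,1)$-star.*

*(ii) If $p\le2$ and $C$ lies in an affine subspace of dimension $r$, then $C$ contains no $(10(r+1),2)$-star.*

*(iii) Let $0<\eta\le1$. Suppose every difference of two centers keeps at least half its norm whenever at most $\eta d$ coordinates are set to zero. Then $C$ contains no $(4/\eta,16)$-star.*

*Proof.* Suppose the stated star exists, and let $I_j$ be the support of $x_j-o$. The supports are nonempty and have average size at most $d/m$. This proves (i).

For (ii), choose $\phi_j$ supported on $I_j$, of dual norm one, with $\langle\phi_j,x_j-o\rangle=\|x_j-o\|$. Put $v_l=(c_l-o)/\|x_l-o\|$ and $G_{jl}=\langle\phi_j,v_l\rangle$. Then $\|v_l\|\le3/2$, $G_{jj}\ge1/2$, and $\operatorname{rank}G\le r+1$. Moreover,

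$$\sum_jG_{jl}^2\le\|v_l\|^{2-p}\sum_j\big\|v_l|_{I_j}\big\|^p\le\frac{9t}{4m}.$$

The inequality $(\operatorname{tr}G)^2\le\operatorname{rank}(G)\sum_{j,l}G_{jl}^2$ gives $m\le9(r+1)$, a contradiction.

For (iii), call $j$ light if $|I_j|\le2d/m$. At least $t/2$ indices are light, so each coordinate lies in at most half of the light supports. Fix a light $j$. Averaging gives a light $l$ such that $x_j-o$ has norm at least $R/2$ outside $I_l$. For $p=\infty$, choose $I_l$ to miss a largest coordinate instead.

Now $x_j-x_l$ has norm at least $R/2$ and at most $\eta d$ nonzero coordinates. The vector $c_j-c_l$ is within $R/8$ of it. Its norm is thus at least $3R/8$, but at most $R/8$ once those coordinates are set to zero. This is a contradiction. $\square$

## 4 Splitting a set of centers

Each node of our trees carries a nonempty set $S\subseteq C$. The root carries $C$, and a leaf uses any member of its set as its center. Put $\Gamma:=\operatorname{cost}(X,C)$.

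Fix a parameter $\Delta$. A pair in $S$ is *far* if its distance exceeds $\Delta$. Suppose there are $N\ge1$ far pairs. Let $o$ be a coordinatewise median of their $2N$ endpoints, counted with multiplicity. From each far pair choose the endpoint farther from $o$. This gives a list $F$ of $N$ centers, each at distance more than $\Delta/2$ from $o$.

A *direction* $e$ is one of the $2d$ signed coordinate vectors. The *height* of $y$ in direction $e$ is $y(e):=\langle y-o,e\rangle$. Let $b_e$ be the least $b\ge0$ such that at most $N/(4m)$ members of $F$ have height greater than $b$. For $c\in F$, define $\hat c\in\mathbb R^{2d}$ by

$$\hat c_e:=\min\{b_e,\max\{0,c(e)\}\}.$$

A *split* consists of a direction $e$ and heights $0<u\le\theta\le v<b_e$. Points of height at most $\theta$ go to the inner child, and other points go to the outer child. These children carry, respectively,

$$S^-:=\{c\in S:c(e)\le v\},\qquad S^+:=\{c\in S:c(e)>u\}.$$

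Thus centers in the *slab* $(u,v]$ go to both children. The split is *sharp* if $u=v$. Write $\beta$ for the fraction of $F$ with height greater than $v$.

**Lemma 7** (Many splits or a star). *Let $\Delta>0$.*

*(i) Every split has $\beta>1/(4m)$, and $S$ has centers on both sides of its slab. Each child has at most $(1-\beta/2)N$ far pairs.*

*(ii) Either more than half of the members of $F$ satisfy $\|\hat c\|>\Delta/(4\alpha)$, or $S$ contains an $(m,\alpha)$-star of radius $\Delta/4$.*

*Proof.* Since $v<b_e$, we have $\beta>1/(4m)$, and some center lies above the slab. By the choice of $o$, at most $N$ of the $2N$ endpoints have positive height. Hence some center lies below the slab, and $S^+$ has at most $N/2$ far pairs. The set $S^-$ misses the chosen endpoints of $\beta N$ far pairs. This proves (i).

For (ii), suppose $t\ge N/2$ members of $F$ satisfy $\|\hat c\|\le\Delta/(4\alpha)$. Form a tip $x$ from each such $c$ as follows. Keep coordinate $i$ if $c(e)>b_e$ for one of the two directions along that axis, and otherwise replace it by $o_i$. Then

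$$\|x-c\|\le\|\hat c\|\le\frac{\Delta}{4\alpha},\qquad \|x-o\|\ge\frac\Delta2-\frac\Delta4=\frac\Delta4.$$

In each coordinate, at most $2N/(4m)\le t/m$ tips differ from $o$. Also $t\le N\le k^2$, so we have a star. $\square$

A *phase with parameter $\Delta$* applies splits until no set has a far pair. The objects $o$, $F$, and $b_e$ are recomputed at every node. By Lemma 7(i), each split multiplies the number of far pairs by at most $1-1/(8m)$. Consequently

$$\text{every phase has depth at most }16m\ln k+1. \tag{2}$$

It remains to choose splits that are cheap. Call a sharp split *clean* if it separates no $x\in X$ from $c(x)$.

**Lemma 8** (Clean splits at large scales). *If $\Delta>0$ and $\Delta\ge4\alpha n\Gamma$, then either there is a clean split or $S$ contains an $(m,\alpha)$-star of radius $\Delta/4$.*

*Proof.* Suppose no split is clean. On axis $i$, all available thresholds are then covered by the intervals between $x_i$ and $c(x)_i$. Both directions along this axis therefore satisfy $b_e\le\sum_x|x_i-c(x)_i|$. Each $\hat c$ has at most one nonzero entry per axis, so

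$$\|\hat c\|\le\sum_x\|x-c(x)\|\le n\Gamma\le\Delta/(4\alpha).$$

Lemma 7(ii) gives the star. $\square$

Define $\gamma\ge0$ by $k^\gamma=1+\delta$. A slab is *thin* if

$$|S^-|^{1+\gamma}+|S^+|^{1+\gamma}\le|S|^{1+\gamma}.$$

Every empty slab is thin, including that of a sharp split. By induction, a tree that uses only thin slabs has at most $k^{1+\gamma}=(1+\delta)k$ leaves.

**Lemma 9** (Thin slabs; after Indyk [11]). *Among pairwise disjoint slabs of splits in one direction, at most $q$ are not thin.*

*Proof.* At most $k$ slabs are nonempty, so assume $\delta>0$. Let $s=|S|$, and let $L\ge1$ count the centers below a given slab. Since $(|S^+|/s)^{1+\gamma}\le1-L/s$, a slab that is not thin satisfies $(|S^-|/s)^{1+\gamma}>L/s$. Equivalently,

$$(1+\gamma)\log\frac{s}{|S^-|}<\log\frac sL.$$

Take the slabs with $|S^-|\le s/2$ in increasing order. Both logarithms lie in $[1,\log k]$, and each slab's $|S^-|$ is at most the next slab's $L$. So at most $\ln\log k/\ln(1+\gamma)$ of these slabs are not thin.

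The same argument applies to slabs with $|S^+|\le s/2$. At most one slab is of neither type. Since $\ln(1+\gamma)\ge\delta/(4\ln k)$, the total is at most $5\delta^{-1}\log k\log\log k$. $\square$

*Proof of Theorem 1(ii) when $\Gamma=0$ or $p=\infty$.* If $\Gamma=0$, take $\Delta>0$ smaller than every distance between distinct centers. One phase of clean splits leaves singleton sets and has cost zero.

Now let $p=\infty$ and $\Gamma>0$. Run one phase with $\Delta=8\alpha(q+2)\Gamma$. At every node, Lemma 7(ii) gives a direction with $b_e>2(q+2)\Gamma$. One of the slabs $(2l\Gamma,2(l+1)\Gamma]$, for $1\le l\le q+1$, is thin. Split at its midpoint.

Each data point is within $\Gamma$ of its nearest center, so that center belongs to the child receiving the point. The final radius is at most $\Gamma+\Delta=O(\alpha q)\Gamma$. The depth bound is (2). $\square$

## 5 The cost of random splits

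Let $p\in\{1,2\}$, and follow a fixed point $x$ down a random tree. A center is *lost* at a test if it belongs to the current set but not to the set of the child receiving $x$. A *history* consists of the random choices made along this path up to some step.

**Lemma 10** (Rerouting). *Let $\lambda\ge2$, and let $\Delta_0,\dots,\Delta_J$ be positive with $\Delta_{j+1}\le\Delta_j/2$. Suppose the sets on the path of $x$ decrease from a fixed set $S_0$, through phases $0,\dots,J-1$, and that:*

*(a) sets in phase $j$ have diameter at most $\Delta_j$, and the final set has diameter at most $\Delta_J$;*

*(b) at every test, some current center is on the side of $x$, and no center on that side is lost;*

*(c) for every center $c$, coordinate $i$, and interval $I$, given any history, the probability that $c$ is subsequently lost in phase $j$ at a threshold in $I$ on axis $i$ is at most $\lambda|x_i-c_i|^{p-1}|I|/\Delta_j^p$.*

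*Then, for every $c\in S_0$, the center $z$ of the final leaf satisfies*

$$\mathbb E\|x-z\|^p=O(\lambda\log\lambda)\,\|x-c\|^p+O(\Delta_J^p).$$

*Proof.* A center $c'$ can be lost only at a threshold between it and $x$. Summing (c) over the axes shows that, given any history,

$$\Pr[c'\text{ is subsequently lost in phase }j]\le\lambda\|x-c'\|^p/\Delta_j^p. \tag{3}$$

If $c'$ is lost in phase $j$, then $\|x-z\|\le\|x-c'\|+\Delta_j$ by (a). If it is never lost, the same holds with $\Delta_J$.

Put $Z=\|x-z\|^p$ and $r=\max\{\|x-c\|,\Delta_J\}$. Unless $c$ is lost in a phase with $\Delta_j>r$, we have $Z\le(2r)^p$. We therefore consider only those phases.

Divide the interval between $x_i$ and $c_i$ at the $i$th coordinates of the centers, and fix one resulting open interval $I$. Endpoints have probability zero by (c). All thresholds in $I$ leave the same centers of $S_0$ on the side of $x$. By (b), we may assume there is at least one. Let $c'$ be the one nearest to $x$, and put $r'=\max\{r,\|x-c'\|\}$.

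Let $E_j$ be the event that $c$ is lost in phase $j$ at a threshold in $I$, and let $\pi_j$ be its bound in (c). If $E_j$ can occur, then (a) and (b) give $r'\le2\Delta_j$. Thus $y_j:=2\Delta_j/r'\ge1$. On $E_j$ we have $Z\le(2\Delta_j)^p$, so

$$\mathbb E[Z;E_j]\le\pi_j(2\Delta_j)^p. \tag{4}$$

For a second bound, distinguish two cases. First suppose $c'$ is lost before $c$. By (3), it is lost by phase $j$ with probability at most $2\lambda(r'/\Delta_j)^p$. Given the history at that moment, $E_j$ subsequently occurs with probability at most $\pi_j$. This case contributes at most $2\lambda\pi_j(2r')^p$.

Otherwise $c'$ survives the test at which $c$ is lost. Then $Z\le(2r')^p$ unless $c'$ is later lost in a phase $l\ge j$ with $\Delta_l>r'$. There are at most $\log y_j$ such phases. By (3), each adds at most $\lambda(r'/\Delta_l)^p(2\Delta_l)^p=\lambda(2r')^p$ to the conditional expectation. This case contributes at most $\pi_j(2r')^p(1+\lambda\log y_j)$.

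Together with (4), these estimates give

$$\mathbb E[Z;E_j]\le2^p\lambda|x_i-c_i|^{p-1}|I|\cdot\min\Big\{1,\frac{4\lambda(3+\log y_j)}{y_j}\Big\}.$$

Successive values $y_j$ differ by a factor of at least two. There are $O(\log\lambda)$ of them in $[1,\lambda^2]$, and the minima for the larger ones sum to $O(1)$. Summing over $j$, $I$, and $i$ proves the lemma. $\square$

*Proof of Theorem 1(ii) when $p\le2$ and $\Gamma>0$.* Put

$$\Delta_j=2^{-j}\cdot4\alpha n\Gamma,\qquad J=\lceil\log(4n^2)\rceil.$$

Begin with a phase of clean splits with parameter $\Delta_0$, using Lemma 8. Each point $x$ is now at a set $S_0$ that contains $c(x)$ and has diameter at most $\Delta_0$. For $j=0,\dots,J-1$, run phase $j$ with parameter $\Delta=\Delta_{j+1}$, using the random splits below. By (2), the total depth is $O(m\log k\log n)$.

*Splits for $p=1$.* Put $M=\sum_eb_e$, and choose a sharp split uniformly from this total length. The threshold has density at most $1/M$ on each axis. A member $c$ of $F$ is counted in $\beta$ with probability $\|\hat c\|/M$. No center is shared, so the tree has at most $k$ leaves.

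*Splits for $p=2$.* Consider the pairs $(e,w)$ with $b_e>0$ and $w\in\{b_e/4,b_e/8,\dots\}$. Choose one with probability $w^2/M$, where $M$ is the normalizing sum. Divide $(w,2w]$ into $2q$ equal slabs, of which at least $q$ are thin by Lemma 9. Choose a thin slab uniformly, and choose $\theta$ uniformly in its middle half. The tree has at most $(1+\delta)k$ leaves.

The threshold density in $(w,2w]$ is at most $4w/M$. A center $c$ can be lost there only if $|x_i-c_i|\ge w/(8q)$. Thresholds that lose $c$ therefore have density at most $32q|x_i-c_i|/M$.

For $c\in F$ and $\hat c_e>0$, one available $w$ lies in $[\hat c_e/4,\hat c_e/2)$. Choosing it counts $c$ in $\beta$. Hence $c$ is counted with probability at least $\|\hat c\|^2/(16M)$.

*The cost.* In both cases, Lemma 7(ii) gives $M>0$ and

$$\mathbb E\beta\ge\frac1{32M}\Big(\frac{\Delta}{4\alpha}\Big)^p.$$

Let $H_N$ be the $N$th harmonic number, with $H_0=0$. If the child receiving $x$ has $N'$ far pairs, then $H_N-H_{N'}\ge(N-N')/N\ge\beta/2$. Summing along the path shows that, given any history, the remaining steps of phase $j$ satisfy

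$$\mathbb E\sum\frac1M=O\Big(\frac{\alpha^p\log k}{\Delta_j^p}\Big). \tag{5}$$

The density bounds and (5) establish condition (c) of Lemma 10. We may take $\lambda=O(\alpha\log k)$ for $p=1$, and $\lambda=O(\alpha^2q\log k)$ for $p=2$. Condition (a) holds by construction, and (b) follows from Lemma 7(i) and the definition of a split.

Apply the lemma with $c=c(x)$ and sum over $X$. Since $\Delta_J\le\alpha\Gamma/n$, the expected $p$th power of the cost is $O(\lambda\log\lambda)\Gamma^p$. $\square$

*Proof of Corollary 2.* By Theorem 1(i), a $(2h,5\kappa)$-star would contradict the hypothesis. Apply Theorem 1(ii). $\square$

## 6 Paying for stars

We now keep going when a star appears. We delete one of its centers and charge the deletion to the stable optimum.

*Proof of Theorem 3.* Put $m=2h$, $\alpha=8\kappa$, and $B=8(\Psi_{h,\kappa}(X)+\kappa\Gamma)$. The *mass* of a center $c$ is the number of points with $c(x)=c$. Discard centers of mass zero.

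A *packing* is a finite family of $(m,\alpha)$-stars in which star $l$ draws a total mass $\mu_l$, equally from the entries of its list. No center may give more than its mass in total. If the radii are $R_l$, we claim that

$$\sum_l\mu_lR_l\le B. \tag{6}$$

Move every data point to its nearest center, and then move the drawn masses to the corresponding tips. The resulting $Y$ satisfies $W(X,Y)\le\Gamma+\alpha^{-1}\sum_l\mu_lR_l$. Applying Lemma 5 to each star gives $\mathrm{OPT}_h(Y)\ge\frac14\sum_l\mu_lR_l$. The definition of $\Psi_{h,\kappa}$ now yields (6). Any single star can draw total mass one, so every star has radius at most $B$.

Attempt a phase of clean splits with parameter $4\alpha n\Gamma$. If some node has no clean split, restart with the next larger distance between centers as the parameter, and continue in this way. Let $\Delta_0$ be the first successful parameter. One exists, because at the largest distance there are no far pairs.

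With ties broken in a fixed way, an attempt depends on its parameter only through the set of far pairs. So if the first attempt failed, all parameters slightly below $\Delta_0$ fail. Lemma 8 then gives stars with radii approaching $\Delta_0/4$. In either case, $\Delta_0\le4\alpha n\Gamma+4B$. If $\Delta_0=0$, the tree already has cost zero.

Otherwise run the random phases for $p=1$, with $\Delta_j=2^{-j}\Delta_0$ and $J=\lceil\log(4n^2)\rceil$. Whenever the first alternative of Lemma 7(ii) fails, add the resulting star to a packing, drawing as much mass as remains possible. Some center of the star then has no mass left. Delete one such center from the current set and resume. The set stays nonempty because it contained a far pair. Deletions never add far pairs, so (2) and (5) remain valid, as does (3) for losses at tests.

No center is shared between children. Hence a center deleted in phase $j$ gave all its mass to stars found in phases at most $j$. Their radii are at least $\Delta_j/8$. By (6), the sum over deleted centers of mass times $\Delta_j$ is at most $8B$.

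A point $x$ pays at most $\|x-c(x)\|+\Delta_j$ if $c(x)$ is lost or deleted from its set in phase $j$. Otherwise it pays at most $\|x-c(x)\|+\Delta_J$. By (3), with $\lambda=O(\alpha\log k)$, the expected total cost is at most

$$(1+\lambda J)\Gamma+8B+n\Delta_J.$$

Finally $n\Delta_J\le\alpha\Gamma+B$, which gives the stated bound. $\square$

## 7 Ladders and the scope of the criterion

*Proof of Theorem 4(i).* Let $C$ be an optimal set of centers, so that $0<\Gamma\le\mathrm{OPT}_{\exp}(X,k)$. Fix $\rho\ge2$, and put $\Delta_j=\rho^{-j}\cdot4n\Gamma$ and $J=\lceil\log_\rho(4n^2)\rceil$. By Proposition 6(i) and Lemma 8, a clean phase of depth $O(d\log k)$ reduces all diameters to at most $\Delta_0$.

The later phases use a grid in place of splits. In phase $j$, divide each axis into intervals of length $g=\Delta_{j+1}/(3d)$, and give each interval an independent uniform threshold. Process a set $S$ of diameter greater than $\Delta_{j+1}$ by the following round.

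Take a coordinatewise median $o$ of $S$. On each axis $i$, examine the thresholds of the two intervals adjacent to the one containing $o_i$. Use these $2d$ thresholds in turn to detach the remaining centers beyond them. Omit the test whenever all remaining centers lie on one side. Each detached set has at most $|S|/2$ members and is processed afresh. The undetached centers have diameter at most $3dg=\Delta_{j+1}$.

Along any path, each round halves the set or ends a phase. The total depth is therefore at most $A_0d(\log k+\log n/\log\rho)$, for an absolute constant $A_0$.

Once a threshold has been examined on a path, all later sets on that path lie on one side of it, so it yields no later test. Unexamined thresholds remain uniform. Thus Lemma 10 applies with $\lambda=\Delta_j/g=3d\rho$. Since $n\Delta_J\le\Gamma$, the expected cost is $O(d\rho\log(d\rho))\Gamma=O(\rho^2d\log d)\Gamma$. For $h\ge2A_0d\log k$, the choice $\rho=\max\{2,n^{2A_0d/h}\}$ gives depth at most $h$ and the claimed cost. $\square$

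*Proof of Theorem 4(ii).* Put

$$D=\lfloor d/2\rfloor,\qquad K=2\lceil h/D\rceil+4,\qquad \rho=\lfloor n^{1/(2K)}/2\rfloor,\qquad Q=DK\rho^K.$$

Since $d\le h\le k/5$, we have $6\le K\le12h/d$ and $DK\le k$. If $\rho<2$, the claimed bound is below one. Assume $\rho\ge2$.

Place one ladder in each of $D$ coordinate planes that share no axis. Within a plane, let $u_0,u_1,\dots$ alternate between its two unit vectors, and put $c_j=\rho^ju_j$. For $1\le j\le K$, *rung $j$* consists of $Q$ copies of $c_j$ and $\rho^{K-j}$ copies of $s_j=c_j+c_{j-1}$. Add $k-DK$ single points at positions $-Q,-2Q,\dots$ on the first axis. The number of points is at most

$$k+D^2(K^2+1)\rho^K\le k+D^2(2\rho)^K\le k+(k/6)^2\sqrt n\le n.$$

A tree can remove the single points one at a time, and then remove the rungs of each ladder in decreasing order. Each rung costs at most $\rho^{K-1}$, and there are more than $k$ distinct points. Hence $0<\mathrm{OPT}_{\exp}\le Q/\rho$.

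Consider a tree of depth at most $h$ with at most $k$ nonempty leaves. We show that it costs at least $Q/4$. Call the single points and the $c_j$, for $1\le j\le K$, the *anchors*. A leaf containing two distinct anchors, or a single point and any other point, costs at least $Q$. We may therefore assume that every nonempty leaf has exactly one anchor and that the single points are alone.

Call rung $j$ *broken* if $s_j$ and $c_j$ reach different leaves. The point $s_j$ is at distance at least $\rho^j$ from every anchor other than $c_j$. Match its copies with copies of the anchor in its leaf. All such matches can be made disjoint, because the points $s_j$ have at most $Q$ copies in total. By the triangle inequality, each broken rung contributes at least $\rho^K$.

Follow the path of the origin. Let $\tau_j$ be the position of its first test that separates $c_j$ from the origin, with $\tau_j=\infty$ if there is none. Within a ladder, $\tau_j\le\tau_{j-2}$. Also $\tau_j\ne\tau_{j-1}$, since the two anchors lie on different axes and in different leaves. If $\tau_{j-1}<\tau_j$, then $c_j$ reaches test $\tau_{j-1}$, which separates it from $s_j$. So an unbroken rung $j\ge2$ has $\tau_j<\tau_{j-1}$.

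If $j\ge3$ and rungs $j$ and $j-1$ are both unbroken, then $\tau_j<\tau_{j-2}$. Thus $c_j$ is the lowest anchor leaving the path at test $\tau_j$. Over all ladders, this happens at most $h$ times. The number of broken rungs is consequently at least

$$\frac{D(K-2)-h}{2}\ge\frac{DK}{4}.$$

The cost is at least $Q/4$, and the price is at least $\rho/4\ge n^{1/(2K)}/16\ge n^{d/(24h)}/16$. $\square$

Subsets of $\mathbb R^d$ contain no $(4d,1)$-star. Within the range of Theorem 4(ii), a $k$-medians factor $\Lambda\ge2$ nevertheless requires depth $\Omega(d\log n/\log\Lambda)$. The product $m\log n$ in the first row of Theorem 1(ii) is therefore necessary, up to the logarithm of the cost factor. We have not shown that the additional factor $\log k$ in the depth is necessary.

With $k$ leaves, the known lower bounds of $\Omega(\log k)$ for $k$-medians and $\Omega(k)$ for $k$-means already hold in dimension $O(\log k)$ [4]. For $\alpha=1$, $\delta=0$, and $m$ a sufficiently large multiple of $\log k$, our cost factors are thus within $O(\log\log k)$ and $O(\log^2k)$ of the best possible at any depth.

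Theorem 1(i) concerns a worst data set for the given centers, and Theorem 3 compares with the stable optimum. Neither compares with the best depth-$h$ tree on the unperturbed data alone. The $k$-center criterion uses the max norm, and converting its upper bound to Euclidean radius loses a factor $\sqrt d$. The question in [9, 10] of a constant factor for planar $k$-center with exactly $k$ leaves is not addressed here.
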